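# Decentralized Design of $\mathcal H_2$ and $\mathcal H_\infty$ Distributed Filters for Linear Systems: Constructions and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear time-invariant distributed filters in which each node is designed from its own sensor model, the plant and a strongly connected graph. One common coupling gain may be taken large. Measurement noises are independent and sensor matrices are bounded. Let the plant be controllable and observable. If an upper bound on the centralized optimum is known, an explicit filter approaches the optimal $\mathcal H_2$ cost, or meets any $\mathcal H_\infty$ tolerance above that bound. Without such a bound, the $\mathcal H_2$ problem is governed by the largest geometric multiplicity $g$ of an imaginary-axis eigenvalue of the plant. If these eigenvalues are semisimple and $g\le2$, a continuous design comes within a factor $1+\varepsilon$ of the Kalman–Bucy filter for all jointly detectable sensors. If $g=2$, no semialgebraic design achieves a finite factor. If $g\ge3$, no Borel design does, whatever its order. The last conclusion also holds for $\mathcal H_\infty$ velocity estimation of a three-dimensional double integrator.

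## I. Introduction

A distributed filter allows a network of sensors to estimate a state that none of them can estimate alone. Running it requires only communication between neighbors. Designing it usually requires much more, because the gains of each node depend on the sensor models of all the others.

For distributed observers, this difficulty is understood. Existence was settled in [2], [3]. Kim, Lee and Shim [4] then obtained convergence with gains computed from local data and scalar coupling gains that are raised adaptively.

Guarantees on performance have needed more information. The $\mathcal H_\infty$ filters of [5] come from coupled LMIs, which in [7] are solved by an iterative exchange of matrices. In [6] the Riccati equations are local, but they are tuned by a global LMI. Strong coupling recovers the Kalman–Bucy filter in [8], [9], using global sensor information that is supplied in advance or obtained by consensus. Jiao, Trentelman and Camlibel [1] gave a centralized design of $\mathcal H_2$ and $\mathcal H_\infty$ suboptimal filters, and left decentralized computation of the gains open.

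The present paper determines how well a linear filter can perform when no sensor model is shared. We use the competitive ratio, which Langbort and Delvenne [10] introduced for static control design with limited model information; see also [11]. Under the noise and sensor assumptions of the abstract, our contributions are the following.

1. For a controllable and observable plant and a known bound on the centralized optimum, we give an explicit filter for both norms. Its order is logarithmic in the inverse $\mathcal H_2$ accuracy (Theorem 5).
2. For such plants with semisimple imaginary-axis eigenvalues, and with no bound known, we find the best $\mathcal H_2$ competitive ratio. It is $1$ if $g\le2$ and $\infty$ if $g\ge3$. For $g=2$, a finite ratio requires a design that is not semialgebraic (Theorems 9 and 12).
3. We prove the negative results without semisimplicity and for filters of any order. Along a sequence of sensor configurations, the cost grows at least like the square of the optimum. We also give an $\mathcal H_\infty$ counterpart for one plant (Theorems 12 and 13).

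Schemes that transmit sensor models and solve a Riccati equation online are nonlinear, so the lower bounds do not apply to them.

The high-gain limit below follows the idea of [8], and Theorem 5 discretizes Mortensen's minimum-energy problem [12]. The case $g=2$ uses Assouad's embedding [13]. The lower bound for $g\ge3$ rests on the fact that Borel kernels of finite rank vanish to integer order along point–line incidence (Lemma 11). Its proof follows the general strategy of regularity theory for functional equations [14]. Point–line incidence appears as a hard communication problem in [15], and integrality of orders obstructs finite rank of analytic kernels in [16].

Section II contains preliminaries and Section III formulates the problems. Section IV gives the designs and Section V the lower bounds. Sections VI and VII contain an example and the conclusion.

### Notation

We write $\mathrm j$ for the imaginary unit, $\mathbf 1$ for the vector of ones, and $X^\sim(s)=X(-\bar s)^*$. The stable strictly proper part of $X$ is $[X]_+$, and $\langle X,Y\rangle=\frac1{2\pi}\int X(\mathrm j\omega)Y(\mathrm j\omega)^*d\omega$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These may depend on the plant, the network, the design and a bound on $\|C\|$, but not otherwise on the sensors.

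## II. Preliminaries

### A. Graph Theory

The graph has $N\ge2$ nodes and is strongly connected. Node $i$ receives from node $j$ if $a_{ij}>0$. Let $L$ be the Laplacian, and let $\theta$ be the positive row vector with $\theta L=0$ and $\theta\mathbf 1=N$. With $\Theta=\operatorname{diag}(\theta_i)$, the matrix $\Theta L+L^\top\Theta$ is positive semidefinite, with kernel spanned by $\mathbf 1$ [1, Lemma 1].

### B. Centralized Filters

Consider
$$\dot x=Ax+Ed,\qquad y=Cx+v,\qquad z=Hx,\tag{1}$$
with $x\in\mathbb R^n$, $d\in\mathbb R^q$ and $(C,A)$ detectable. Put $G=(sI-A)^{-1}E$ and $S=C^\top C$.

A stable strictly proper filter $\zeta=K(s)y$ is *admissible* if $\Lambda_K=(H-KC)(sI-A)^{-1}$ is stable. The transfer matrix from $(d,v)$ to $z-\zeta$ is $T_K=(\Lambda_KE,\,-K)$. Let $J_c$ and $\gamma_c$ be the infima of $\|T_K\|_2^2$ and $\|T_K\|_\infty$ over admissible filters. They depend on $C$ only through $S$. We use three standard facts.

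First, write $A=\operatorname{diag}(A_-,A_+)$, where $A_+$ carries the eigenvalues in the closed right half-plane, and partition $C$ and $H$ accordingly. Let $K=C_K(sI-A_K)^{-1}B_K$ with $A_K$ Hurwitz, and solve $XA_+-A_KX=B_KC_+$. Then
$$KC_+(sI-A_+)^{-1}=C_KX(sI-A_+)^{-1}-C_K(sI-A_K)^{-1}X.\tag{2}$$
Thus $K$ is admissible exactly when $C_KX=H_+$. In that case (2) gives a stable realization of $\Lambda_K$.

Second, if $A-K_0C$ is Hurwitz, the admissible filters are exactly
$$\dot w=Aw+K_0r,\qquad r=y-Cw,\qquad \zeta=Hw+W(s)r,\tag{3}$$
with $W$ stable and strictly proper. The correspondence is $W=K-\Lambda_KK_0$.

Third, let $(A,E)$ be controllable, and let $\mu=0$ or $\mu=\gamma^{-2}$ with $\gamma>\gamma_c$. Then
$$AP+PA^\top+EE^\top-P(S-\mu H^\top H)P=0\tag{4}$$
has a solution $P>0$ with $A-P(S-\mu H^\top H)$ Hurwitz, and this solution is continuous in $S$. The filter (3) with $K_0=PC^\top$ and $W=0$ is admissible. It attains $J_c$ if $\mu=0$, and has $\|T_K\|_\infty<\gamma$ otherwise [17], [18].

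**Lemma 1.** *Let $(A,E)$ be controllable and $(H,A)$ observable. Then $J_c\gtrsim1$, and $\gamma_c$ is continuous in $C$. If $A\varphi=\lambda\varphi$ with $|\varphi|=1$ and $\operatorname{Re}\lambda\ge0$, then $J_c\gtrsim1/|C\varphi|$ and $\gamma_c\gtrsim1/|C\varphi|$.*

*Proof.* The identity $HG=\Lambda_KE+KCG$ bounds $\|T_K(\mathrm j\omega)\|$ from below on any fixed interval where $HG\neq0$ and $G$ is bounded. Hence $J_c\gtrsim1$.

Admissibility gives $K(\lambda)C\varphi=H\varphi$, and $|H\varphi|\gtrsim1$. This proves the bound on $\gamma_c$. If $\operatorname{Re}\lambda>0$, then $\|K(\lambda)\|\lesssim\|K\|_2$, which proves the bound on $J_c$.

Let $\lambda=\mathrm j\omega_0$ and $|\omega-\omega_0|\le1$. Since $(\mathrm j\omega I-A,\ E)$ has full row rank, $\|\Lambda_K\|\lesssim1+\|T_K\|$ at $\mathrm j\omega$. From $H\varphi=(\mathrm j\omega-\lambda)\Lambda_K\varphi+KC\varphi$ we obtain
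$$1\lesssim(|\omega-\omega_0|+|C\varphi|)\,(1+\|T_K(\mathrm j\omega)\|).$$
If $|C\varphi|$ is small, integrate over $|\omega-\omega_0|\le|C\varphi|$. Otherwise use $J_c\gtrsim1$.

For continuity, keep $K_0$ in (3) fixed while $C$ varies slightly. Then $T_K=T_0-W\mathcal N_0$, with $T_0$ and $\mathcal N_0$ continuous in $C$. By controllability, $\mathcal N_0$ has full row rank on the imaginary axis, including infinity. Nearly optimal $W$ are therefore locally uniformly bounded, and continuity follows. ∎

## III. Problem Formulation

Node $i$ measures $y_i=C_ix+v_i$, and $C=\operatorname{col}(C_i)$. The $v_i$ are separate components of the disturbance $(d,v)$, as for independent noises after local normalization. We take $C_i\in\mathbb R^{n\times n}$, padding with zero rows if necessary. Put
$$\mathcal C=\{C:\ \|C_i\|\le1\text{ for all }i,\ (C,A)\text{ detectable}\}.$$
We consider distributed filters
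$$\dot w_i=F_{ii}w_i+\sum_{j\ne i}a_{ij}F_{ij}w_j+B_iy_i,\qquad \zeta_i=H_iw_i,\tag{5}$$
of arbitrary finite orders. The filters of [1] are of this form.

The filter (5) is *admissible* if its overall state matrix is Hurwitz and $z-\zeta_i\to0$ for all $i$ and all initial states when $(d,v)=0$. Let $T$ be the transfer matrix from $(d,v)$ to $\operatorname{col}(z-\zeta_i)$, and put $J=\|T\|_2^2$. Both $J$ and $\|T\|_\infty$ are set to $\infty$ for an inadmissible filter. The transfer matrices from $y$ to the $\zeta_i$, and their average, are admissible centralized filters. Hence
$$J\ge NJ_c,\qquad \|T\|_\infty\ge\sqrt N\gamma_c.\tag{6}$$

**Definition 2.** A *local design* specifies the orders in (5), and specifies $F_{ij},B_i,H_i$ as polynomials in a common gain $\kappa$ whose coefficients are functions of $C_i$ alone. The orders, degrees and functions may depend on $A,E,H$, the graph and $i$. The design is *Borel*, *continuous* or *semialgebraic* if these functions are.

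**Definition 3.** The *competitive ratios* of a local design are
$$\rho_2=\sup_{C\in\mathcal C}\limsup_{\kappa\to\infty}\frac{J}{NJ_c},\qquad \rho_\infty=\sup_{C\in\mathcal C}\limsup_{\kappa\to\infty}\frac{\|T\|_\infty}{\sqrt N\gamma_c}.$$

Designs that do not use $\kappa$ are included. As in [4], the required size of $\kappa$ may depend on the whole network.

**Problem 1.** Given a bound on the centralized optimum, find a local design that nearly attains (6), or meets a tolerance above the bound, for all sensors consistent with it.

**Problem 2.** With no such bound, determine the best competitive ratio.

Throughout, $g$ is the largest geometric multiplicity of an eigenvalue of $A$ on the imaginary axis, and $g=0$ if there is none.

## IV. $\mathcal H_2$ and $\mathcal H_\infty$ Decentralized Filter Design

Let $X_\kappa$ be systems that are internally stable for large $\kappa$. We say that $X_\kappa$ *emulates* $X$ if $\|X_\kappa\|_\infty$ stays bounded and $X_\kappa(\mathrm j\omega)\to X(\mathrm j\omega)$ locally uniformly in $\omega$. It *rolls off* if $\|X_\kappa(\mathrm j\omega)\|\le c/(1+|\omega|)$ with $c$ independent of $\kappa$. If one factor of a product emulates $0$ and the other rolls off, the product tends to zero in both $\mathcal H_2$ and $\mathcal H_\infty$.

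**Lemma 4.** *Let $A-K_0C$ be Hurwitz. Suppose that $U_\kappa$ emulates $\mathbf 1\otimes K_0$, and that $W_\kappa$ emulates $\mathbf 1\otimes W$ and rolls off. Put $r_i=y_i-C_iw_i$ and*
$$\dot w_i=Aw_i+(U_\kappa r)_i+\kappa^2\sum_ja_{ij}(w_j-w_i),\qquad \zeta_i=Hw_i+(W_\kappa r)_i.\tag{7}$$
*This filter is admissible for large $\kappa$. Moreover, $T\to\mathbf 1\otimes T_K$ in both norms, where $K$ is the filter (3).*

*Proof.* Put $e=\operatorname{col}(x-w_i)$, $\bar C=\operatorname{blockdiag}(C_i)$ and $\Delta_\kappa=U_\kappa-\mathbf 1\otimes K_0$. Then $r=\bar Ce+v$ and
$$\dot e=\mathcal A_\kappa e+\mathbf 1\otimes(Ed-K_0v)-\Delta_\kappa r,\qquad \mathcal A_\kappa=I\otimes A-\kappa^2L\otimes I-(\mathbf 1\otimes K_0)\bar C.$$
Use the $\theta$-weighted mean and the deviations from it as coordinates. Then $\mathcal A_\kappa$ is block triangular, with an off-diagonal block independent of $\kappa$. Its diagonal blocks are $A-K_0C$ and $I\otimes A-\kappa^2L'\otimes I$, where $-L'$ is Hurwitz. So $(sI-\mathcal A_\kappa)^{-1}$ is stable for large $\kappa$ and rolls off.

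Since $\Delta_\kappa$ emulates $0$, the small gain theorem gives internal stability. It also shows that the contribution of $\Delta_\kappa r$ to $e$ tends to zero in both norms. The remaining contribution is $\mathbf 1\otimes(x-w)$, with $w$ from (3). Finally, $W_\kappa\to\mathbf 1\otimes W$ in both norms. ∎

### A. Design with a Known Bound

Choose $L_0$ such that $-(A+EL_0)$ is Hurwitz. Let $\ell_0,\ell_1,\dots$ be the orthonormal Laguerre functions, with Laplace transforms $\sqrt2(s-1)^k/(s+1)^{k+1}$. For $\xi=(x_0,u_0,\dots,u_{m-1})\in\mathbb R^{n+qm}$, define a trajectory on $t\le0$ by
$$\dot x=Ax+Ed,\quad x(0)=x_0,\quad d=L_0x+u,\quad u(t)=\sum_{k<m}\ell_k(-t)u_k.$$
It decays as $t\to-\infty$. Write $x(t)=\Phi(t)\xi$, $d(t)=\Psi(t)\xi$ and $\Pi=\Phi(0)$. Node $i$ computes
$$M_i=\int_{-\infty}^0\Big[\tfrac1N\big(\Psi^\top\Psi-\mu\,\Phi^\top H^\top H\Phi\big)+\Phi^\top C_i^\top C_i\Phi\Big]dt$$
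and runs the following filter of order $2n+qm$:
$$\begin{aligned}
\dot w_i&=Aw_i+\Pi\xi_i+\kappa^2\sum_ja_{ij}(w_j-w_i),\qquad \zeta_i=Hw_i,\\
\dot\xi_i&=\frac{\kappa}{\theta_i}\big(\Pi^\top C_i^\top(y_i-C_iw_i)-M_i\xi_i\big)+\kappa^2\sum_ja_{ij}(\xi_j-\xi_i).
\end{aligned}\tag{8}$$

**Theorem 5.** *Let $(A,E)$ be controllable and $(H,A)$ observable. Fix $\beta,\gamma_0>0$, and consider the $C\in\mathcal C$ with $\|C\|\le\beta$.*

1. *Let $\mu=0$ and $0<\varepsilon<1$. There is $m\le c\log(2/\varepsilon)$ such that (8) satisfies $J\le(1+\varepsilon)NJ_c$ whenever $J_c\le\gamma_0$ and $\kappa\ge\kappa_0$.*
2. *Let $\gamma>\gamma_0$ and $\mu=\gamma^{-2}$. There is $m$ such that (8) satisfies $\|T\|_\infty<\sqrt N\gamma$ whenever $\gamma_c\le\gamma_0$ and $\kappa\ge\kappa_0$.*

*Here $c$ depends only on the plant, $\beta$ and $\gamma_0$. The number $m$ is independent of $N$, the graph and the sensors. The threshold $\kappa_0$ is independent of the sensors.*

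*Proof.* Let $\mathcal S$ be the set of matrices $0\le S\le\beta^2I$ with $(S,A)$ detectable and centralized optimum at most $\gamma_0$. By Lemma 1, a limit of such matrices is again detectable. Since the optimum is continuous, $\mathcal S$ is compact.

For $S\in\mathcal S$, let $P$ solve (4), and put $Y=P^{-1}$ and $M=\sum_iM_i$. Integrating $\frac d{dt}x^\top Yx$ gives
$$\xi^\top M\xi=x_0^\top Yx_0+\int_{-\infty}^0|d-E^\top Yx|^2dt.\tag{9}$$
Hence $M>0$. Put $P_m=\Pi M^{-1}\Pi^\top$. Then $x_0^\top P_m^{-1}x_0$ is the minimum of (9) over $u_0,\dots,u_{m-1}$.

By (4), the matrix $B=A+EE^\top Y$ is similar to $-(A-P(S-\mu H^\top H))^\top$, so $-B$ is Hurwitz. The integral in (9) vanishes for $u^*(t)=(E^\top Y-L_0)e^{Bt}x_0$, and in general it is at most a constant times $\|u-u^*\|_2^2$. The $k$th Laguerre coefficient of $u^*$ is
$$\sqrt2\,(E^\top Y-L_0)(B-I)^k(B+I)^{-k-1}x_0.$$
These coefficients decay geometrically, uniformly on $\mathcal S$. Thus $\|P_m-P\|\le c_1\varrho^m$ on $\mathcal S$ for some $\varrho<1$.

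The cost of the observer with gain $P_mC^\top$ depends only on $(P_m,S)$. In either norm it is locally Lipschitz in $P_m$ and continuous in $S$. By compactness and $J_c\gtrsim1$, we can choose $m$ as stated so that this observer is stable throughout $\mathcal S$ and has $\mathcal H_2$ cost at most $(1+\varepsilon/2)J_c$. In the second case, we can make its $\mathcal H_\infty$ norm smaller than $\gamma$ by a uniform margin.

With $\bar M=\operatorname{blockdiag}(M_i)$, the second equation of (8) reads
$$\Big(\frac s\kappa\Theta\otimes I+\bar M+\kappa\,\Theta L\otimes I\Big)\xi=\operatorname{col}(\Pi^\top C_i^\top r_i).$$
Since $M>0$, the matrix $\bar M$ is positive definite on the kernel of $(\Theta L+L^\top\Theta)\otimes I$. So the symmetric part of $\bar M+\kappa\Theta L\otimes I$ is uniformly positive definite for large $\kappa$. This subsystem is therefore stable, with uniformly bounded transfer matrix.

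At bounded frequencies, division by $\kappa$ gives $(L\otimes I)\xi\to0$. Summing the block rows then gives $\xi_i\to M^{-1}\Pi^\top C^\top r$. Thus the map $r\mapsto\operatorname{col}(\Pi\xi_i)$ emulates $\mathbf 1\otimes P_mC^\top$, and Lemma 4 applies with $W=0$. All these estimates, including those of Lemma 4, are locally uniform in $C$. Compactness gives $\kappa_0$. ∎

**Remark 6.** By (6), Theorem 5 meets every tolerance that a centrally designed distributed filter can meet with a prescribed margin. For independent noises this answers the question of [1], at the price of additional filter states. If one sensor changes within the stated class, only its own node has to be updated.

### B. Design without a Known Bound

Call a function of $C$ *separable* if it is a finite sum of products $f_1(C_1)\cdots f_N(C_N)$. Fix the class of factors to be either the continuous functions or the continuous semialgebraic ones. Let $\mathcal F$ consist of the quotients of separable functions whose denominators have no zero on $\mathcal C$.

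A transfer matrix depending on $C$ is *regular* if it has a realization of fixed order, with entries in $\mathcal F$, whose state matrix is Hurwitz for every $C\in\mathcal C$. By Cramer's rule, a Sylvester equation over $\mathcal F$ that is uniquely solvable for every $C$ has its solution over $\mathcal F$. Hence the sums $X_1+X_2^\sim$, with $X_1,X_2$ regular, are closed under products and under $[\cdot]_+$. Inner products of strictly proper ones have entries in $\mathcal F$.

**Lemma 7.** *Let $K$ be regular and admissible for every $C\in\mathcal C$. Then some local design of the chosen class satisfies $J\to N\|T_K\|_2^2$ as $\kappa\to\infty$, for every $C\in\mathcal C$.*

*Proof.* Solve $(A_++I)^\top O+O(A_++I)=C_+^\top C_+$. Detectability gives $O>0$, and $K_0=\operatorname{col}(0,O^{-1}C_+^\top)$ makes $A-K_0C$ Hurwitz. This gain has entries in $\mathcal F$. By (2), the corresponding $W$ in (3) is regular. It remains to construct $U_\kappa$ and $W_\kappa$ for Lemma 4.

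Node $j$ can *broadcast* a signal $u$ through the additional states
$$\dot\xi_j=\kappa^2(u-\xi_j),\qquad \dot\xi_i=\kappa^2\sum_la_{il}(\xi_l-\xi_i)\quad(i\ne j).$$
By strong connectivity this system is stable. Its transfer functions have the form $h_i(s/\kappa^2)$ with $h_i(0)=1$.

Pass a signal through the nodes $1,\dots,N$ and back to node $1$ by successive broadcasts, with node $i$ multiplying it by $f_i(C_i)$. Sums of such chains realize $f(C)h(s/\kappa^2)$ for any separable $f$, where $h$ is stable and $h(0)=1$. If $f(C)>0$, consider the loop
$$\dot\xi=\kappa\big(u-f(C)h(s/\kappa^2)\xi\big).$$
Small gain in the variable $s/\kappa$ shows that it emulates $1/f(C)$. Writing $f'/f=f'f/f^2$, we can emulate multiplication by every element of $\mathcal F$.

Now broadcast all $r_i$ to node $1$, apply the emulated $K_0$, and broadcast the result. This gives $U_\kappa$. For $W=C_W(sI-A_W)^{-1}B_W$, let node $1$ run $\dot\xi=-\xi+(A_W+I)\xi+B_Wr$ and broadcast $C_W\xi$, with the three matrices emulated. By small gain, the resulting $W_\kappa$ emulates $\mathbf 1\otimes W$ and rolls off. Each node uses only its own factors. ∎

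The Kalman–Bucy gain need not lie in $\mathcal F$. The next lemma supplies the square roots that we need, up to constant factors.

**Lemma 8.** *Let $V$ be a fixed basis of an eigenspace of $A$ for an imaginary-axis eigenvalue, of dimension at most two. There is a positive definite matrix $D$ over $\mathcal F$ that commutes with $(CV)^*CV$ and satisfies $D^2\asymp(CV)^*CV$. There is also $\epsilon\in\mathcal F$ with $\epsilon\asymp\sigma_{\min}(CV)$. The factors are continuous, and in dimension one also semialgebraic.*

*Proof.* Put $\tau=\sum_i\|C_iV\|_F$. In dimension one, take $D=\epsilon=\tau$.

In dimension two, let $\sigma_1\ge\sigma_2>0$ be the singular values of $CV$, so that $\tau\asymp\sigma_1$. By the Cauchy–Binet formula, $\sigma_1\sigma_2\asymp\sum|\det(c,c')|$, summed over pairs of rows of $CV$.

Assouad's theorem [13] states that a doubling metric space, with its metric replaced by the square root, has a bi-Lipschitz embedding into a Euclidean space. Apply it to the complex projective line with the chordal metric $|\det(c,c')|/(|c||c'|)$, and call the embedding $f$. Then
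$$\Delta=\sum|c||c'|\,\big|f([c])-f([c'])\big|^2\asymp\sigma_1\sigma_2.$$
Expanding the square shows that $\Delta$ is separable. Its factors, extended by zero at $c=0$, are continuous. Take $D=((CV)^*CV+\Delta I)/\tau$ and $\epsilon=\Delta/\tau$. The eigenvalues of $D$ are $(\sigma_k^2+\Delta)/\tau\asymp\sigma_k$. ∎

**Theorem 9.** *Let $(A,E)$ be controllable and $(H,A)$ observable. Suppose that the imaginary-axis eigenvalues of $A$ are semisimple and that $g\le2$. For every $\varepsilon>0$ there is a continuous local design with $\rho_2\le1+\varepsilon$. If $g\le1$, it can also be chosen semialgebraic.*

*Proof.* We construct a regular admissible $K$ with $\|T_K\|_2^2\le(1+\varepsilon)J_c$, and then apply Lemma 7. Complex coefficients are harmless, because replacing $K(s)$ by $\frac12(K(s)+\overline{K(\bar s)})$ preserves admissibility and does not increase the cost.

Choose coordinates with $A=\operatorname{diag}(A_s,A_u,\lambda_1I,\lambda_2I,\dots)$. Here $A_s$ and $-A_u$ are Hurwitz, and the $\lambda_l=\mathrm j\omega_l$ are distinct. Denote the blocks belonging to $\lambda_l$ by $C^l,E^l,H^l$. Take $D_l$ and $\epsilon_l$ from Lemma 8. Absent blocks are omitted.

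*Step 1: approximate whitening.* Put
$$\Gamma_l=C^lD_l^{-1}C^{l*},\qquad R=\Big(I+\sum_l\frac{\Gamma_l}{s-\lambda_l}\Big)^{-1}.$$
Let $A_a=\operatorname{diag}(\lambda_lI)$, $C_a=(C^1,C^2,\dots)$ and $D=\operatorname{diag}(D_l)$. The state matrix $F=A_a-D^{-1}C_a^*C_a$ of $R$ satisfies $DF+F^*D=-2C_a^*C_a$. Since $(C_a,A_a)$ is observable, $F$ is Hurwitz, so $R$ is regular. Comparing residues in $RR^{-1}=I$ gives $R(\lambda_l)C^l=0$.

Let $\eta$ be a row vector, and let $\omega_l$ be nearest to $\omega$. We have $\|\Gamma_k\|\lesssim1$ for all $k$, and $|\eta\Gamma_l|\asymp|\eta C^l|$. Also, $E^l$ has full row rank. Therefore, at $s=\mathrm j\omega$,
$$|\eta R^{-1}|\asymp|\eta|+\frac{|\eta C^l|}{|\omega-\omega_l|}\asymp|\eta\,(CG,\ I)|.$$
The first comparison uses that $\sum_k\Gamma_k/(\omega-\omega_k)$ is Hermitian. Thus $\mathcal N=R\,(CG,\ I)$ satisfies
$$c_1I\le\mathcal N\mathcal N^*\le c_2I\tag{10}$$
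on the imaginary axis, with $c_1,c_2>0$ independent of $C$.

*Step 2: a starting point.* Fix stable proper scalar functions $\pi_l$ with $\pi_l(\lambda_l)=1$ and $\pi_l(\lambda_k)=0$ for $k\ne l$. Put
$$K^0=\sum_l\frac{\epsilon_l\,\pi_l(s)}{s-\lambda_l+\epsilon_l}\,H^l(C^{l*}C^l)^{-1}C^{l*}.$$
Then $K^0(\lambda_l)C^l=H^l$. The filter $K^0$ need not be admissible, but $T^0=((H-K^0C)G,\,-K^0)$ is square integrable on the axis.

The $l$th term of $K^0$ has squared norm $\lesssim1/\epsilon_l$. This remains true after division by $s-\lambda_k$ for $k\ne l$. On the axis we also have
$$\Big|\frac1{s-\lambda_l}\Big(1-\frac{\epsilon_l\pi_l}{s-\lambda_l+\epsilon_l}\Big)\Big|\lesssim\frac1{|s-\lambda_l+\epsilon_l|}.$$
Expanding $G$ in its blocks and using Lemma 1, we obtain
$$\|T^0\|_2^2\lesssim1+\sum_l1/\epsilon_l\lesssim J_c.\tag{11}$$

*Step 3: the unstable modes.* The stable strictly proper $K$ with $K(\lambda_l)C^l=H^l$ for all $l$ are exactly $K=K^0+WR$, with $W$ stable and strictly proper. By (2), such a $K$ is admissible exactly when
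$$\frac1{2\pi}\int K(\mathrm j\omega)C_u(A_u-\mathrm j\omega I)^{-1}d\omega=H_u.$$
This condition reads $\langle W,Z\rangle=h$, where $h$ has entries in $\mathcal F$ and $Z=[(RC_u(A_u-sI)^{-1})^\sim]_+$.

The matrix $\langle Z,Z\rangle$ is invertible. Indeed, if $\xi^*Z=0$, then $RC_u(A_u-sI)^{-1}\xi$ is analytic in the open right half-plane. So is $R^{-1}$. Hence $C_u(A_u-sI)^{-1}\xi=0$, and detectability gives $\xi=0$. The orthogonal projection of $\mathcal H_2$ onto the constraint set is therefore
$$\mathcal P(W)=W-(\langle W,Z\rangle-h)\langle Z,Z\rangle^{-1}Z.$$

*Step 4: iteration.* We have $T_K=T^0-W\mathcal N$. Thus $J_c$ is the minimum of $\|T^0-W\mathcal N\|_2^2$ on the constraint set. Let $W_*$ be the minimizer. By (10) and (11), $\|W_*\|_2^2\lesssim J_c$. Starting from $W_0=0$, define
$$W_{k+1}=\mathcal P\Big(W_k+c_2^{-1}\big[(T^0-W_k\mathcal N)\mathcal N^\sim\big]_+\Big).$$
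By (10), this projected gradient map is a contraction with factor $\varrho=1-c_1/c_2$ and fixed point $W_*$. For $k\ge1$, the iterate $W_k$ satisfies the constraint, and orthogonality gives
$$\|T^0-W_k\mathcal N\|_2^2=J_c+\|(W_k-W_*)\mathcal N\|_2^2\le(1+c\varrho^{2k})J_c,$$
with $c$ independent of $C$.

The axis poles cancel in $T^0$ and $\mathcal N$. By (2), both are therefore of the form $X_1+X_2^\sim$ with $X_1,X_2$ regular. So every $W_k$ is regular. Choose $k$ with $c\varrho^{2k}\le\varepsilon$, and take $K=K^0+W_kR$. ∎

## V. Limits of Decentralized Design

The cost of a local design is a quotient of separable functions. We show that such a quotient cannot reproduce the way in which $J_c$ diverges when detectability is lost. Lemma 8 shows that this can fail for rough factors in dimension two, so a regularity argument is needed.

### A. Order of Vanishing of Separable Functions

For $a,b\in\mathbb R^2$, put
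$$\delta(a,b)=a_2+b_2-a_1b_1.$$
We call $a$ a *point* and $b$ a *line*, and say that they are *incident* if $\delta=0$. The two roles are symmetric. A *box* is a product of two open sets that contains an incident pair. A statement holds for *generic* pairs if it holds on $X\times Y$ for some comeager $X,Y\subset\mathbb R^2$.

Every Borel function is continuous when restricted to a suitable comeager set. By the Kuratowski–Ulam theorem, a comeager subset of a product has comeager sections outside a meager set [19, Section 8]. Applying this countably often, we can shrink $X$ and $Y$ until they are *saturated*. This means that $X$ is comeager in every line from $Y$, and $Y$ is comeager in the pencil of lines through every point from $X$. The incident pairs in $X\times Y$ are then dense among all incident pairs.

We also use two facts about the Sobolev spaces $\mathsf H^\sigma$, $\sigma\ge0$. The planar Radon transform maps compactly supported $\mathsf H^\sigma$ functions into $\mathsf H^{\sigma+1/2}_{\rm loc}$ [20, Section II.5]. A smooth function of a bounded vector-valued $\mathsf H^\sigma_{\rm loc}$ function is in $\mathsf H^\sigma_{\rm loc}$ [21, Chapter 13].

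**Lemma 10.** *Let $f,h:\mathbb R^2\to\mathbb R^\ell$ be Borel, with $f(a)^\top h(b)=0$ for generic incident pairs. Then there is a smooth field of orthogonal projectors $P_U$ on a dense open set such that $P_U(a)f(a)=f(a)$ for generic $a$, and $P_U(a)h(b)=0$ for generic incident pairs.*

*Proof.* *Step 1: two fields of subspaces.* Take saturated $X,Y$ on which the hypothesis holds and $f$ is continuous. For $b\in Y$, let $V(b)^\perp$ be the span of the vectors $f(a)$ with $a\in X$ on $b$.

If lines from $Y$ converge to $b$, then every point of $X$ on $b$ is a limit of points of $X$ on those lines. So $\dim V(b)^\perp$ is lower semicontinuous on $Y$. It is locally constant on a relatively open dense subset, and $V$ is continuous there. Shrink $X,Y$ to a saturated pair on which $V$ is continuous. By density, this does not change the spans.

Next let $U(a)^\perp$ be the sum of the spaces $V(b)$ with $b\in Y$ through $a$. Repeating the argument, we may assume that $U$ is continuous on $X$. We now have $f(a)\in U(a)$, $h(b)\in V(b)$ and
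$$U(a)^\perp=\sum_{b\in Y,\ \delta=0}V(b),\qquad V(b)^\perp=\sum_{a\in X,\ \delta=0}U(a).\tag{12}$$
Let $P_U,P_V$ be the orthogonal projectors onto $U,V$.

*Step 2: continuous extension.* Call an arbitrary point *good* if $P_U$ has a limit there along $X$, and extend $P_U$ by this limit. Define good lines similarly. The extensions are continuous, and $P_U(a)P_V(b)=0$ for good incident pairs.

Fix $a^0\in X$. Choose finitely many lines $b^i\in Y$ through $a^0$ that generate the first sum in (12). On each $b^i$, choose finitely many points $a^{il}\in X$ that generate the second. Then choose open neighborhoods $O^{il}$ of $a^{il}$, $O^i$ of $b^i$ and $O$ of $a^0$, in this order, with the following properties.

- Each line in $O^i$ meets every $O^{il}$, and each point of $O$ lies on a line in every $O^i$.
- If $b\in Y\cap O^i$ contains points $\tilde a^l\in X\cap O^{il}$, one for each $l$, then $\sum_lP_U(\tilde a^l)$ has kernel $V(b)$. Its nonzero eigenvalues are bounded below by a fixed positive constant.
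- The analogous statement holds for $a\in X\cap O$ and lines $\tilde b^i\in Y\cap O^i$ through $a$.

Continuity on $X$ and $Y$ makes this possible.

Suppose that a line $b_*\in O^i$ contains a good point in every $O^{il}$. As $b\to b_*$ in $Y$, choose points $\tilde a^l\in X$ on $b$ that tend to these good points. The sums $\sum_lP_U(\tilde a^l)$ converge and keep their spectral gap, so their kernel projectors converge. Hence $b_*$ is good, and $P_V(b_*)$ projects onto the kernel of the limiting sum. Likewise, a point of $O$ is good if it lies on a good line from every $O^i$.

Now take any $a_*\in O$. Apply Kuratowski–Ulam in polar coordinates around $a_*$. It shows that every $O^i$ contains a line $b_*^i$ through $a_*$ in which $X$ is comeager. These lines are good, and so $a_*$ is good. Therefore $P_U$ is continuous on the union $\Omega$ of all the neighborhoods $O$. This is an open set containing $X$.

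*Step 3: smoothness.* Suppose that $P_U\in\mathsf H^\sigma_{\rm loc}(\Omega)$, as is true for $\sigma=0$. With $a_*$ and $b_*^i$ as above, choose points $a_*^{il}\in X\cap O^{il}$ on $b_*^i$. They lie in $\Omega$, so all lines near $b_*^i$ are good. Let $\chi\ge0$ be smooth, compactly supported in $\Omega$, and positive at these points. Put
$$\mathcal G(b)=\int(\chi P_U)(t,\,b_1t-b_2)\,dt.$$
Up to a smooth factor this is a Radon transform. So $\mathcal G$ is continuous and belongs to $\mathsf H^{\sigma+1/2}_{\rm loc}$.

Near $b_*^i$ we have $\mathcal GP_V=0$, and at $b_*^i$ the kernel of $\mathcal G$ equals the image of $P_V$. Hence, near $b_*^i$, the projector $P_V$ is the spectral projector of $\mathcal G$ for the isolated eigenvalue zero. It is a smooth function of $\mathcal G$, so $P_V\in\mathsf H^{\sigma+1/2}$ near $b_*^i$.

Exchange points and lines, and use a cutoff supported near the $b_*^i$. The same argument gives $P_U\in\mathsf H^{\sigma+1}$ near $a_*$. Since $a_*\in\Omega$ was arbitrary, induction shows that $P_U$ is smooth on $\Omega$. ∎

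**Lemma 11.** *Let $p(a,b)=\phi(a)^\top\psi(b)$, with $\phi,\psi:\mathbb R^2\to\mathbb R^\ell$ Borel. Every box contains a box on which one of the following holds for generic pairs with $\delta\ne0$:*

1. *$p=0$;*
2. *$\frac12\le p/(c\,\delta^k)\le2$, for a fixed integer $k\ge0$ and a fixed $c\ne0$.*

*Proof.* Consider all sub-boxes $\mathsf A\times\mathsf B$ and all factorizations $\phi=\Phi\alpha$ valid at generic points of $\mathsf A$, with $\Phi$ smooth and $\alpha$ Borel. Choose one in which $\Phi$ has the fewest columns. If there are no columns, the first alternative holds.

Otherwise, take saturated $X,Y$ on which the factorization holds and $\alpha,\psi$ are continuous. Put $\Phi_k=\partial^k\Phi/\partial a_2^k$ and $m_k(a,b)=\Phi_k(a)^\top\psi(b)$ for $a\in\mathsf A$ and $b\in Y\cap\mathsf B$. The point $\hat a=(a_1,a_1b_1-b_2)$ lies on $b$, and $a_2-\hat a_2=\delta$.

Suppose first that all $m_k$ vanish at all incident pairs. Among the points of $\mathsf A$ that lie on lines in $\mathsf B$, choose a small open rectangle on which $\sum_k\operatorname{im}\Phi_k(a)$ has maximal dimension and is spanned by a fixed set of columns. The $a_2$-derivatives of these columns lie in their span, so the span is independent of $a_2$. Near an incident pair, the columns of $\Phi(a)$ thus lie in the span at $\hat a$, which is orthogonal to $\psi(b)$. This gives the first alternative.

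Otherwise, let $k$ be least such that $m_k\neq0$ at some incident pair. Near any incident pair of $X\times Y$ in the box, Taylor's formula gives
$$p(a,b)=\delta^k\big(\alpha(a)^\top m_k(\hat a,b)/k!+O(\delta)\big).$$
If $\alpha^\top m_k\ne0$ at one such pair, continuity gives the second alternative.

If not, apply Lemma 10 to $f=\Phi_k\alpha$ and $h=\psi$, extended by zero outside $\mathsf A$ and $\mathsf B$. We obtain $(I-P_U)\Phi_k\alpha=0$ at generic points of $\mathsf A$. By density, there is an incident pair in the box at which $P_U$ is defined, $P_U\psi=0$ and $m_k\ne0$. At that pair,
$$\psi^\top(I-P_U)\Phi_k=m_k^\top\ne0.$$
So $(I-P_U)\Phi_k$ has constant positive rank on an open set of points that lie on lines in $\mathsf B$. Its kernel contains $\alpha$ generically and locally has a smooth frame. This gives a factorization with fewer columns, a contradiction. ∎

### B. Lower Bounds for the Competitive Ratios

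**Theorem 12.** *Let $(A,E)$ be controllable and $(H,A)$ observable. Suppose that either*

1. *$g\ge3$ and the local design is Borel, or*
2. *$g\ge2$ and the local design is semialgebraic.*

*Then $\rho_2=\infty$. More precisely, if $\limsup_{\kappa\to\infty}J<\infty$ for every $C\in\mathcal C$, then there are $c>0$ and a sequence in $\mathcal C$ along which $J_c\to\infty$ and $\lim_{\kappa\to\infty}J\ge cJ_c^2$.*

*Proof.* We may assume that the upper limit is always finite. We first treat case 1.

*Step 1: the sensors.* Let $\varphi_1,\varphi_2,\varphi_3$ be independent eigenvectors for an eigenvalue $\mathrm j\omega_0$, real if $\omega_0=0$. For $a,b\in(-1,1)^2$, put $\varphi(a)=\varphi_1+a_1\varphi_2+a_2\varphi_3$. Choose a real row vector $c(b)$, affine in $b$, with
$$c(b)\varphi_1=b_2,\qquad c(b)\varphi_2=-b_1,\qquad c(b)\varphi_3=1.$$
This is possible also for $\omega_0\ne0$, since the $\varphi_k$ and their conjugates are then independent. After scaling the eigenvectors, we have $|c(b)|\le1$. Note that $c(b)\varphi(a)=\delta$.

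Put $V=(\operatorname{Re}\varphi(a),\operatorname{Im}\varphi(a))$, or $V=\varphi(a)$ if $\omega_0=0$. Let $C_1$ be the orthogonal projector onto $(\operatorname{im}V)^\perp$. Let $C_2$ have the single nonzero row $c(b)$, and let all other $C_i$ be zero. Then $C\in\mathcal C$ whenever $\delta\neq0$. We claim that
$$J_c\asymp1/|\delta|.\tag{13}$$

The lower bound follows from Lemma 1. For the upper bound, write $x=x'+Vx''$ with $x'=C_1x$. Since $\operatorname{im}V$ is invariant under $A$, we have $\dot x'=C_1Ax'+C_1Ed$. An observer with the scalar gain $\|A\|+1$ estimates $x'$ from $y_1$. Its error is bounded in both norms, uniformly in $a$.

Furthermore, $AV=VA''$ and $c(b)V=\delta\,\mathrm e_1^\top$, where $\mathrm e_1$ is the first unit vector. Here $A''=0$ if $\omega_0=0$, and $A''=\left(\begin{smallmatrix}0&\omega_0\\-\omega_0&0\end{smallmatrix}\right)$ otherwise. Estimate $x''$ from $y_2$ with the gain $\operatorname{sign}(\delta)\mathrm e_1$, substituting the estimate for $x'$. The error has state matrix $A''-|\delta|\mathrm e_1\mathrm e_1^\top$, and its input has uniformly bounded $\mathcal H_\infty$ norm. The resolvent of this matrix has squared $\mathcal H_2$ norm $\lesssim1/|\delta|$. This proves (13).

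*Step 2: the cost is a quotient.* For an admissible network, (2) gives a stable realization of $T$ in terms of the solution of a Sylvester equation. A Lyapunov equation then gives $J$. By Cramer's rule,
$$J=\frac{\sum_kp_k(a,b)\kappa^k}{\sum_kq_k(a,b)\kappa^k},\tag{14}$$
and the denominator is nonzero whenever the filter is admissible. The finitely many $p_k,q_k$ are polynomials in the entries of $C$ and in the coefficients of the design. Each of these depends on $a$ alone or on $b$ alone. So every $p_k$ and $q_k$ has the form required in Lemma 11.

*Step 3: parity.* Apply Lemma 11 successively to all $p_k,q_k$, starting from the box $(-1,1)^2\times(-1,1)^2$. On the final box, for generic pairs with $\delta\ne0$, the numerator and denominator of (14) have constant degrees in $\kappa$. These degrees are equal, because $J$ is bounded above and below for large $\kappa$. Hence $J_\infty=\lim_{\kappa\to\infty}J$ is the quotient of the leading coefficients, and
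$$\tfrac14\le\frac{J_\infty}{c\,\delta^k}\le4$$
for some integer $k$ and some $c\ne0$.

The box contains generic pairs with $\delta$ arbitrarily small and of either sign. Since $J_\infty>0$, the integer $k$ is even. By (6) and (13), $k\le-1$. Thus $k\le-2$, and $J_\infty\gtrsim\delta^{-2}\asymp J_c^2$.

In case 2, set $a_1=b_1=0$ and omit $\varphi_2$. The coefficients depending on $a_2$ are semialgebraic functions of one variable, so they are analytic outside a finite set. Fix $b_2$ with $-b_2$ outside this set. Every $p_k,q_k$ is then analytic in $\delta$ near zero. It either vanishes identically or has an integer order. This replaces Lemma 11 in Step 3. ∎

**Theorem 13.** *For the plant $\ddot\xi=d$, $z=\dot\xi$, with $\xi\in\mathbb R^3$, every Borel local design has $\rho_\infty=\infty$.*

*Proof.* Use the sensors of the previous proof for $\omega_0=0$, acting on the position $\xi$ only. The stacked position measurement matrix has two singular values $\asymp1$ and one singular value $\asymp|\delta|$.

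Orthogonal changes of coordinates decouple the centralized problem into scalar problems $y=\sigma\xi+v$. Their error transfer matrices are $(1/s-K\sigma/s^2,\,-K)$. Substituting $s=\sqrt\sigma s'$ and $K=K'/\sqrt\sigma$ shows that the optimum is $\gamma_1/\sqrt\sigma$, where $\gamma_1$ is the optimum for $\sigma=1$. It is finite by detectability, and evaluation at $s=\mathrm j$ shows that it is positive. Thus $\gamma_c^2\asymp1/|\delta|$.

Let $\tilde J$ be the trace of the product of the two Gramians of $T$. It is the sum of the squared Hankel singular values. For a stable strictly proper system, the $\mathcal H_\infty$ norm lies between the largest Hankel singular value and twice their sum [18]. Since the order is fixed, $\tilde J\asymp\|T\|_\infty^2$.

Suppose that $\rho_\infty<\infty$. Like $J$, the function $\tilde J$ has the form (14). Step 3 above gives $\lim_{\kappa\to\infty}\tilde J\gtrsim\delta^{-2}\asymp\gamma_c^4$ along a sequence with $\delta\to0$. This is a contradiction. ∎

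**Remark 14.** The Borel lower bounds use only that the entries of the network matrices are separable. They therefore persist if the nodes first exchange a bounded number of bits by a Borel protocol, since each transcript corresponds to a product set of sensors.

## VI. Example

Let $A=0$ and $E=H=I_n$. This models the tracking of a random walk in $\mathbb R^n$. Here $g=n$, the Kalman–Bucy gain is $S^{-1/2}C^\top$, and $J_c=\operatorname{tr}S^{-1/2}$.

For $n=1$, a semialgebraic design has ratio at most $1+\varepsilon$. For $n=2$, two sensors that measure along nearly parallel unit vectors at angle $\delta$ have $J_c\asymp1/|\delta|$. No semialgebraic design follows this growth, but the design based on Assouad's embedding attains ratio $1+\varepsilon$. For $n=3$, let one node measure along a plane and another along a direction that nearly lies in that plane. Then no Borel design has a finite ratio.

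The square in Theorem 12 is sharp for this plant. The filter $K=(s+1)^{-1}S^{-1}C^\top$ is regular and admissible, and
$$\|T_K\|_2^2=\tfrac12\big(n+\operatorname{tr}S^{-1}\big)\lesssim J_c^2.$$
By Lemma 7, a semialgebraic local design attains $N$ times this cost in the limit, for every $n$.

## VII. Conclusion

We have studied linear distributed filters designed without sharing sensor models, for independent noises and bounded sensor matrices. For controllable and observable plants, a known bound on the centralized optimum suffices for both the $\mathcal H_2$ and the $\mathcal H_\infty$ problem. Without such a bound, and with semisimple imaginary-axis eigenvalues, the best $\mathcal H_2$ competitive ratio is $1$ for multiplicity at most two and infinite otherwise.

The design of Theorem 9 is an existence result: its order is large, and its gain threshold depends on the sensors. The best $\mathcal H_2$ ratio for plants with $g\le2$ and nontrivial imaginary-axis Jordan blocks remains open. So does a full classification for $\mathcal H_\infty$.
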